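# Maximum likelihood for heavy-tailed semiparametric mixtures of experts: efficiency and the average cost of a small scale floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Lachos and Seo (2026) fit a mixture of $K$ linear experts whose errors are unspecified Gaussian scale mixtures. They prove consistency under a fixed lower bound on the scales and leave efficiency open. We study how the accuracy of the $d$ regression and gating coefficients depends on this floor $\ell_n$. We assume known $K$, bounded continuous covariates, distinct expert and gate slopes, smooth error densities and, when $K\ge2$, power-law mixing tails, as for Student's $t$ errors.

If $\sqrt n\,\ell_n\to\infty$ and the floor removes negligible true mass, the estimator is efficient, its standardized mean squared error tends to $d$, and Wilks' theorem holds. If $\sqrt n\,\ell_n$ has a finite positive limit, an independent error is added to the efficient normal limit. Our main result concerns smaller floors $\ell_n=n^{-a}$. Averaged over any compact interval of exponents in $[1/2,1)$, the standardized mean squared error tends to $d+K\kappa_q$. The constant $\kappa_q$ depends only on the number $q$ of coefficients per expert, and $q\le\kappa_q\le q+O(\sqrt q)$. In this average sense the root-$n$ rate survives, but with a single expert the risk at least doubles.

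## 1 Introduction

A mixture of experts (MoE; Jacobs et al., 1991) combines several regressions through weights that depend on the covariates. Oh et al. (2026) make the model robust by giving each expert its own Gaussian scale mixture error and estimating the mixing distributions by nonparametric maximum likelihood (NPMLE). They establish identifiability and consistency, and name asymptotic efficiency as a direction for future work.

Any answer must deal with the lower bound on the scales, which we call the *floor*. Without it the likelihood is unbounded, because an expert can pass through an observation and put mass at an arbitrarily small scale. A fixed floor, on the other hand, excludes Student's $t$ errors. It is therefore natural to take the floor very small, and one would like to know what this costs.

We measure accuracy by the mean squared error of the $d$ Euclidean parameters, standardized by the efficient information. Under the assumptions of Section 3, which for two or more experts require power-law tails, the limits are as follows.

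| Floor | Limiting risk |
|---|---|
| $\sqrt n\,\ell_n\to\infty$, removing negligible true mass | $d$, the information bound |
| $\sqrt n\,\ell_n\to c\in(0,\infty)$ | finite and larger than $d$ |
| $\ell_n=n^{-a}$, averaged over $a\in[a_1,a_2]\subset[1/2,1)$ | $d+K\kappa_q$ |

The first line answers the efficiency question for these error laws. The last line is the main result. The averaged risk jumps at $a=1/2$ and then stays constant. The height of the jump does not depend on the errors, the gates or the covariate distribution.

The jump is caused by spurious spikes. A fitted error density gains likelihood from each chance excess of residuals near zero. At scales above $n^{-1/2}$ this gain is nearly the same for all plausible coefficients. At smaller scales it varies with the coefficients, and the estimator chases it. We isolate the gain as a random field built from many scales. A scaling identity then expresses the excess risk as the rate at which the expected maximum of the field grows when the floor is lowered.

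Section 2 discusses earlier work, Section 3 states the results, and Section 4 describes their limits. The proofs are in Appendices A–E.

## 2 Literature Review

### 2.1 Regression with scale mixture errors

Nonparametric Gaussian scale mixtures were used for clustering by Xiang et al. (2016), for regression by Seo et al. (2017), and for mixtures of regressions by Oh and Seo (2024). Oh et al. (2026) add a gating network. To our knowledge, no limit distribution has been obtained for their estimator.

Hunter and Young (2012) and Ma et al. (2021) use distinct slopes to identify mixtures of regressions with unknown errors, an idea that we also use. Ma et al. prove asymptotic normality of a kernel-based estimator with constant weights and a common error shape. For finite location-scale mixtures, Tanaka and Takemura (2006) show that even exponentially small floors can preserve consistency.

### 2.2 Distribution theory for the NPMLE

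Consistency goes back to Kiefer and Wolfowitz (1956), and the gradient characterization of the NPMLE is developed in Lindsay (1995). Van der Vaart (1996) proves efficiency in several models, including the centre of one symmetric scale mixture with scales in a fixed compact interval. Murphy and van der Vaart (2000) develop the theory of the profile likelihood. Franssen et al. (2024) note that efficiency of the estimator is known only in special models. For functionals of the NPMLE, see Lambert and Tierney (1984) and Zhang and Volgushev (2026).

With one expert, symmetry makes the regression score orthogonal to the nuisance scores. With several experts this argument is unavailable, and the efficient score solves a system of integral equations. Our preliminary rates use the entropy method of Wong and Shen (1995) and Ghosal and van der Vaart (2001).

### 2.3 Maxima of random fields

For Brownian motion with parabolic drift, Groeneboom (2011) and Janson (2013) relate the variance of the maximizer to the expected maximum. Fyodorov et al. (2010) study a log-correlated Gaussian potential with parabolic drift by methods of statistical physics. Our scaling identity is of the same kind, for a non-Gaussian field produced by the likelihood. We also use tree models of the type introduced by Derrida (1985), and the Lindeberg method for maxima (Chatterjee, 2005; Chernozhukov et al., 2013).

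## 3 Main Results

### 3.1 Model and assumptions

Let $Z_i=(X_i,Y_i)$ be independent with law $P_0$, where $X=(1,U^\top)^\top\in\mathbb R^q$. The model is
$$
p_{\theta,G}(y\mid x)=\sum_{k=1}^K\pi_k(x;\alpha)f_{G_k}(y-x^\top\beta_k),\qquad f_G=\int\phi_\sigma\,dG(\sigma).
$$
Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $\pi_k(x;\alpha)\propto e^{x^\top\alpha_k}$ and $\alpha_K=0$. The parameter $\theta=(\alpha,\beta)\in\Theta$ has dimension $d=(2K-1)q$. The true density is $p_0=p_{\theta_0,G_0}$.

Let $\mathrm{pl}_n(\theta)$ be the log-likelihood maximized over all distributions $G_1,\dots,G_K$ on $[\ell_n,\infty)$. Let $\hat\theta_n$ be a global maximizer of $\mathrm{pl}_n$, measurable in the sample and the floor, and labelled so as to be closest to $\theta_0$.

**Assumptions.**

- **(A1)** $U$ is bounded and has a bounded Lebesgue density.
- **(A2)** $K$ is known. The set $\Theta$ is compact, is invariant under relabelling, and has $\theta_0$ in its interior. The slope vectors of the $\beta_{0k}$ are pairwise distinct, and so are those of the $\alpha_{0k}$.
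- **(A3)** Each $G_{0k}$ has finite moments of all negative orders and of some positive order.
- **(A4)** If $K\ge2$, then on some half-line $[\sigma_1,\infty)$ each $G_{0k}$ has a density lying between two positive multiples of $\sigma^{-1-\nu_k}$, where $\nu_k>0$.
- **(A5)** For some $\epsilon\in(0,1/2)$ and all large $n$, $\ell_n\ge n^{-1+\epsilon}$ and $G_{0k}((0,\ell_n))\le n^{-3}$ for every $k$.

Assumptions (A3)–(A4) allow $t$ errors with arbitrary, expert-specific degrees of freedom, and normal errors with any positive amount of $t$ contamination. For $K=1$, normal, contaminated normal and logistic errors are also allowed. By (A3), every floor $n^{-a}$ with $0<a<1$ satisfies (A5). So does a fixed floor below the true supports. The separation condition on characteristic functions used by Oh et al. (2026) is not needed.

Let $s_0$ be the score for $\theta$. The nuisance scores are those of the submodels $(1+t\gamma_k)\,dG_{0k}$ with $\gamma_k$ bounded and centred. The efficient score $\tilde s$ is $s_0$ minus its projection on their closed span. Put
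$$
I=P_0\tilde s\tilde s^\top,\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\tilde s(Z_i),\qquad \|h\|_I^2=h^\top Ih,
$$
$$
\hat h=\sqrt n(\hat\theta_n-\theta_0),\qquad \mathrm{Risk}_n(\ell_n)=E\|\hat h\|_I^2 .
$$

**Lemma 1.** *Under (A1)–(A4), $I$ is nonsingular.*

*Proof.* See Appendix A. ∎

### 3.2 Efficiency

**Theorem 1.** *Suppose that (A1)–(A5) hold and $\sqrt n\,\ell_n\to\infty$. Then $E\|\hat h-I^{-1}\Delta_n\|_I^2\to0$. In particular, $\hat\theta_n$ is asymptotically efficient, $\hat h\Rightarrow N(0,I^{-1})$ and $\mathrm{Risk}_n(\ell_n)\to d$. Moreover,*
$$
2\{\mathrm{pl}_n(\hat\theta_n)-\mathrm{pl}_n(\theta_0)\}\Rightarrow\chi^2_d .
$$

*Proof.* See Appendix E. ∎

### 3.3 The cost of a small floor

We first define the limiting gain from spikes. Write $u=\log(\sqrt n\,\sigma)$ for the logarithmic scale and let $R(u)=(\cosh u)^{-1/2}$. For a continuous function $w$ on a compact interval $J$, put
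$$
\mathcal M_J(w)=\max_{\mu}\Big\{\int w\,d\mu-\tfrac12\|\mu\|^2\Big\},\qquad \|\mu\|^2=\iint R(u-u')\,d\mu(u)\,d\mu(u'). \tag{1}
$$
The maximum is over finite nonnegative measures on $J$, and is zero if $J$ is empty.

Let $Q_k$ be the law of $X$ reweighted by $\pi_k(x;\alpha_0)^2/p_0(x^\top\beta_{0k}\mid x)$. Let $W_1,\dots,W_K$ be independent, smooth, centred Gaussian fields on $\mathbb R^q\times\mathbb R$ with
$$
EW_k(h,u)W_k(h',u')=R(u-u')\int\exp\Big\{-\frac{(x^\top(h-h'))^2}{2(e^{2u}+e^{2u'})}\Big\}\,dQ_k(x). \tag{2}
$$
For $h\in\mathbb R^d$, let $h_k$ be the block corresponding to $\beta_k$, and set
$$
M^{c,S}(h)=\sum_{k=1}^K\mathcal M_{[\log c,\log S]}\big(W_k(h_k,\cdot)\big).
$$
Finally, let $A_r(T)$ be the expected maximum of $\lceil e^{rT}\rceil$ independent copies of $\mathcal M_{[0,T]}(W_1(0,\cdot))$. Since $W_1(0,\cdot)$ has covariance $R$, this number depends only on $r$ and $T$.

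**Lemma 2.** *Suppose that (A1)–(A4) hold.*

*(i) For each $c>0$, almost surely $M^{c,S}(h)-M^{c,S}(0)$ converges locally uniformly, as $S\to\infty$, to a field $\Gamma_c(h)$ with stationary increments. The maximizer $V_c$ of $\Gamma_c(h)-\frac12\|h\|_I^2$ is almost surely unique, and $0<E\|V_c\|_I^2<\infty$.*

*(ii) For $r=0$ and $r=q$, the limit $A_r=\lim_{T\to\infty}A_r(T)/T$ exists and is finite. For every $k$,*
$$
\frac1T\,E\sup_{|h|\le1}\mathcal M_{[-T,0]}\big(W_k(h,\cdot)\big)\to A_q. \tag{3}
$$
*The constant $\kappa_q=A_q-A_0$ satisfies $q\le\kappa_q\le q+2\sqrt{A_0q}$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Suppose that (A1)–(A4) hold and $\sqrt n\,\ell_n\to c\in(0,\infty)$. Then $\hat h\Rightarrow Z+V_c$, where $Z\sim N(0,I^{-1})$ is independent of $V_c$, and*
$$
\mathrm{Risk}_n(\ell_n)\to d+E\|V_c\|_I^2>d.
$$

**Theorem 3.** *Suppose that (A1)–(A4) hold. For all $1/2\le a_1<a_2<1$,*
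$$
\lim_{n\to\infty}\frac1{a_2-a_1}\int_{a_1}^{a_2}\mathrm{Risk}_n(n^{-a})\,da=d+K\kappa_q .
$$

*Proofs.* See Appendix E. ∎

Thus, if the exponent is drawn uniformly from $[a_1,a_2]$ independently of the data, the estimator is root-$n$ consistent with limiting risk $d+K\kappa_q$. The interval may be arbitrarily short. For $K=1$ the ratio of this risk to the efficient risk is $1+\kappa_q/q$. This ratio is at least 2 and tends to 2 as $q\to\infty$, even when the errors are exactly normal.

## 4 Discussion

Under our assumptions, every floor $n^{-a}$ with $0<a<1/2$ gives efficient estimates and valid likelihood ratio regions for $\theta$. No finer tuning is needed to first order. Smaller floors carry a cost that a consistency theorem cannot detect.

Several questions remain open. Theorem 3 averages over the exponent, and we do not prove convergence of the risk at each fixed $a>1/2$. Floors of order $1/n$ or less are not covered, because spikes then fit individual observations. Assumption (A3) excludes Laplace errors, and for $K\ge2$ Assumption (A4) excludes exactly normal experts. We have no closed form for $\kappa_q$. All results concern a global maximizer, which an ECM algorithm need not find.

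## Appendix A: The efficient score and proof of Lemma 1

**Conventions.** Put $L=\log n$ and $\langle r\rangle=(1+|r|^2)^{1/2}$. A quantity is $o_*(1)$ if it is $O(L^{-m})$ for every $m$. An event holds *with high probability* (whp) if its complement has probability $o_*(1)$.

We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$, and $\|\cdot\|_2$ for the $L^2(P_0)$ norm. Conditional densities are integrated against $dy\,dP_X$, and $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. We abbreviate $\pi_k=\pi_k(x;\alpha_0)$ and $m_k=x^\top\beta_{0k}$. We use the Bernstein, Dudley, Sudakov–Fernique and Gaussian concentration inequalities in their standard forms (Boucheron et al., 2013).

By (A3), $f_{G_{0k}}(r)\lesssim\langle r\rangle^{-1-m}$ for some $m>0$. Fix $c_0\in(0,1)$ with $\int f_{G_{0k}}^{1-c_0}<\infty$ for all $k$, so that $P_0p_0^{-c_0}<\infty$. Fix $B_0$ with $P_0(|Y|>n^{B_0})\le n^{-3}$ for large $n$. Hölder's inequality and (A3) give
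$$
|\partial p_{\theta,G_0}|\lesssim p_{\theta,G_0}^{1-\varrho} \tag{4}
$$
for every $\varrho\in(0,1)$ and every partial derivative $\partial$ in $(\theta,y)$, of any order. In particular, $s_0$ has all moments.

Let $\Psi_G$ be the Fourier transform of $f_G$, and let $\xi_k(x)=\pi_k(x;\alpha)e^{itx^\top\beta_k}$.

**Lemma 3.** *(i) The Gram matrix of $\xi_1,\dots,\xi_K$ in $L^2(P_X)$ has eigenvalues bounded away from zero, uniformly in $t\in\mathbb R$ and $\theta$ near $\theta_0$.*

*(ii) For a small fixed $t>0$, the map $\Phi(\theta,z)=\sum_kz_k\xi_k$, $z\in\mathbb R^K$, has injective derivative at $(\theta_0,z_0)$, where $z_{0k}=\Psi_{G_{0k}}(t)$. After relabelling, $|\theta-\theta_0|\lesssim\int|p_{\theta,G}-p_0|$ for all $(\theta,G)$.*

*Proof.* By (A1), exponentials with distinct complex slopes are linearly independent over the polynomials. The Gram matrix is therefore positive definite for each $t$. By the Riemann–Lebesgue lemma its off-diagonal entries vanish as $|t|\to\infty$, uniformly near $\theta_0$. Compactness gives (i).

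For (ii), clear the softmax denominators and separate terms according to their expert slopes. If the derivative vanishes in the direction $(\dot\alpha,\dot\beta,\dot z)$, this gives
$$
z_{0k}\dot\pi_k+\pi_k(\dot z_k+itz_{0k}x^\top\dot\beta_k)=0\quad\text{for each }k.
$$
The imaginary part gives $\dot\beta_k=0$. Dividing by $z_{0k}>0$ and summing gives $\sum_k\pi_k\dot z_k/z_{0k}=0$. Hence $\dot z=0$, and then $\dot\alpha=0$.

Similarly, $\Phi(\theta,z)=\Phi(\theta_0,z_0)$ with $z\in[0,1]^K$ forces the same $K$ expert slopes. For small $t$, the phases then determine the intercepts. The moduli show that $\pi_k(x;\alpha)/\pi_k$ is constant in $x$. These constants equal one, because both families sum to one and the $\pi_k$ are linearly independent. By compactness, $|\theta-\theta_0|\lesssim E|\Phi(\theta,z)-\Phi(\theta_0,z_0)|$ after relabelling. Take $z_k=\Psi_{G_k}(t)$. ∎

**Lemma 4.** *There are $\mathbb R^d$-valued functions $\gamma_{nk}(\sigma)$ and $g_n(x,y)$ with the following properties.*

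*(a) $|\gamma_{nk}|\le n^{o(1)}$ and $\int\gamma_{nk}\,dG_{0k}=0$. The function $\gamma_{nk}$ vanishes below $2\sigma_1$, and identically if $K=1$. With*
$$
w_\theta=\sum_k\pi_k(x;\alpha)\int\phi_\sigma(y-x^\top\beta_k)\gamma_{nk}(\sigma)\,dG_{0k}(\sigma),
$$
*we have $\|s_0-w_{\theta_0}/p_0-\tilde s\|_2=o_*(1)$.*

*(b) The function $g_n$ and its first two $y$-derivatives are bounded by $n^{o(1)}$, and $\|g_n-\tilde s\|_2\lesssim n^{-c}$ for some $c>0$. For every $G$,*
$$
|P_{\theta_0,G}\,g_n|\le n^{o(1)}\sum_k\int_{|r|>2n^{B_0}}f_{G_k}(r)\,dr .
$$

*Proof of Lemmas 1 and 4.* If $K=1$, the score is odd in the residual and the nuisance scores are even. So $\tilde s=s_0$, which gives Lemma 1 and (a). Steps 1–3 treat $K\ge2$.

*Step 1: the projection.* Let $\nu=\min_k\nu_k$ and $\omega(y)=\langle y\rangle^{-1-\nu}$. By (A3)–(A4),
$$
p_0\asymp\omega,\qquad |\partial_y^jp_0|\lesssim\omega\langle y\rangle^{-j},\qquad |\partial_y^js_0|\lesssim\langle y\rangle^{-j}.
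$$
Let $\mathcal H_m$ be the space of $z:\mathbb R\to\mathbb R^K$ with $\langle r\rangle^mz\in L^2$. Define
$$
\mathcal Tz=\sum_k\pi_kz_k(y-m_k),\qquad (\mathcal T^*g)_k(r)=E[\pi_k\,g(X,r+m_k)].
$$
Call $B$ a *shift operator* if each $(Bz)_k(r)$ is a finite sum of terms $E[b(X,r)z_j(r+\tau(X))]$ with $b$ and $\tau$ bounded. Conjugation by $(N^2+r^2)^{m/2}$ changes such an operator by $O(1/N)$ in norm. Hence, if it is invertible on $\mathcal H_0$, it is invertible on every $\mathcal H_m$, $m\ge0$. This is the argument of Combes and Thomas (1973).

The operator $\mathcal T^*\mathcal T$ is a shift operator whose Fourier multiplier is the Gram matrix of Lemma 3. With $m_0=(1+\nu)/2$, it follows that
$$
\|z\|_{\mathcal H_{m_0}}\lesssim\|\mathcal T^*\mathcal Tz\|_{\mathcal H_{m_0}}\lesssim\|\mathcal Tz/p_0\|_2\lesssim\|z\|_{\mathcal H_{m_0}}. \tag{5}
$$
So the functions $\mathcal Tz/p_0$, with $z\in\mathcal H_{m_0}$ even and $\int z=0$, form a closed space. It contains the nuisance scores.

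Work with one coordinate of $s_0$. Let $\mathcal Ta/p_0$ be its projection on this space and $s^\circ$ the residual. By orthogonality, the even part of $\mathcal T^*s^\circ$ is a constant vector $c^\circ$, and $\sum_kc_k^\circ=P_0s^\circ=0$.

*Step 2: regularity.* Let $\mathcal A$ be the average of $z\mapsto\mathcal T^*(\mathcal Tz/p_0)$ and its conjugate under $r\mapsto-r$. By (5), the shift operator $B=\omega^{1/2}\mathcal A\omega^{1/2}$ is coercive on $\mathcal H_0$. The function $z=\omega^{-1/2}a$ solves
$$
Bz=F:=\omega^{1/2}\{(\mathcal T^*s_0)_{\rm even}-c^\circ\},
$$
and $F^{(j)}\in\mathcal H_{m+j}$ for all $j$ and all $0\le m<\nu/2$.

Conjugating $B$ by translations gives a norm-smooth family of invertible operators, so all derivatives of $z$ lie in $\mathcal H_0$. Let $B^{(i)}$ be obtained by differentiating the coefficients of $B$ $i$ times in $r$. It maps $\mathcal H_m$ into $\mathcal H_{m+i}$, and
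$$
Bz^{(j)}=F^{(j)}-\sum_{i=1}^j\binom jiB^{(i)}z^{(j-i)}.
$$
By induction, $z^{(j)}\in\mathcal H_{m+j}$ for $m<\nu/2$. Sobolev's inequality on dyadic intervals now gives
$$
|a^{(j)}(r)|\lesssim\langle r\rangle^{-1-\nu+\varrho-j}\qquad\text{for all }j\ge0,\ \varrho>0. \tag{6}
$$

*Step 3: approximation by scale mixtures.* Put $r_j=2^{j+1}\sigma_1$. By (6) and a partition of unity,
$$
a=\sum_{j\ge0}r_j^{-1-3\nu/4}a_j(\cdot/r_j),
$$
where the $a_j$ are even and form a bounded set in the Schwartz space.

Hermite expansions converge in that space faster than any power of the order, uniformly on bounded sets (Reed and Simon, 1980, Appendix to V.3). Thus $a_j$ can be approximated by $\sum_{i\le N}c_ir^{2i}e^{-r^2/4}$ with $|c_i|\le N^{CN}$, and the error is $O(N^{-m}\langle r\rangle^{-m})$ for every $m$.

Now $r^{2i}e^{-\tau r^2}=(-\partial_\tau)^ie^{-\tau r^2}$. Average over $\tau$ with density proportional to $(1-e^{2N^2}(\tau-1/4)^2)_+^{N+1}$. This adds an error of at most $N^{CN}e^{-N^2}e^{-r^2/16}$. Integration by parts turns the result into a signed scale mixture whose mixing density is supported in $[1,2]$ and bounded by $e^{CN^3}$.

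Take $N=\lfloor L^{1/4}\rfloor$, rescale, and sum over $r_j\le e^{\sqrt L}$. The error in $\mathcal H_{m_0}$ is at most a constant times
$$
N^{-m}\sum_jr_j^{-\nu/4}+e^{-\nu\sqrt L/4},
$$
which is $o_*(1)$. Since $\int a=0$, the total mixing mass is $o_*(1)$. Remove it using a uniform density on $[2\sigma_1,4\sigma_1]$. By (A4), the resulting signed measures have densities $\gamma_{nk}$ with respect to $G_{0k}$ that are bounded by $n^{o(1)}$.

Thus $\mathcal Ta/p_0$ is a limit of nuisance scores. Hence $s^\circ=\tilde s$, and (a) holds. If $v^\top\tilde s=0$, then $v^\top\partial_\theta p_0=\mathcal Tz$ for an even $z$. Taking Fourier transforms in $y$ and applying Lemma 3(ii) gives $v=0$. This proves Lemma 1.

*Step 4: truncation.* For every $K$, (4) and (6) give $|\partial_y^j\tilde s|\lesssim p_0^{-\varrho}$ for all $\varrho>0$. Let $g_n=\tilde s\,\zeta(n^Bp_0)$, where $\zeta$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. The first two claims of (b) follow from (4) and $P_0p_0^{-c_0}<\infty$.

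If $K=1$, then $g_n$ is odd in the residual and $P_{\theta_0,G}\,g_n=0$. If $K\ge2$, choose $B$ so that $g_n=\tilde s$ for $|y|\le3n^{B_0}$. Then
$$
P_{\theta_0,G}\,g_n=\sum_k\int f_{G_k}\{(\mathcal T^*g_n)_k-c^\circ_k\},
$$
and the range $|r|\le2n^{B_0}$ contributes zero. ∎

## Appendix B: Localization

Set
$$
\delta=c_0/100,\qquad b=n^{-\delta},\qquad \varepsilon_n=L^3/\sqrt n,\qquad e_n=n^{-1/2+3\delta}.
$$
We enlarge the model so that the scales below $b$ have their own regression coefficients. For $\eta=(\theta,\beta',G^c,G^f)$ let $p_\eta=p^c+v$, where
$$
p^c=\sum_k\pi_k(x;\alpha)f_{G^c_k}(y-x^\top\beta_k),\qquad v=\sum_k\pi_k(x;\alpha)f_{G_k^f}(y-x^\top\beta'_k).
$$
The coarse measure $G_k^c$ lives on $[b\vee\ell_n,\infty)$, the fine measure $G_k^f$ lives on $[\ell_n,b]$, and their masses add to one. The vector $\beta'$ ranges over the same set as $\beta$. The original model is the case $\beta'=\beta$.

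Put $\Lambda_n(\eta)=n\mathbb P_n\log(p_\eta/p_0)$. Let $G^n_k$ be $G_{0k}$ conditioned on $[b\vee\ell_n,\infty)$, regarded as a coarse measure. By (A3) and (A5), the laws of the sample under $G^n$ and $G_0$ are $O(n^{-2})$ apart in total variation.

Call a class of functions *small* if it is bounded by a power of $n$ and, for each $A$, has a uniform $n^{-A}$-net of log-cardinality $O(L^3)$. This property is preserved by sums, products, and maps with polynomially bounded Lipschitz constants.

The mixtures $f_G(y-x^\top\beta)$ and their derivatives form a small class as $G$ ranges over subprobabilities on $[1/n,\infty)$. Indeed, $\sigma^{1+j}\phi^{(j)}_\sigma(r)$ is analytic and bounded in $|\arg\sigma|\le\pi/8$, uniformly in $r$. On each interval $[\sigma_0,1.1\sigma_0]$, a Taylor polynomial in $\sigma$ of degree $O(L)$ therefore has error at most $n^{-A}$. Only $O(L)$ such intervals matter, so it suffices to discretize $\beta$ and $O(L^2)$ moments.

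Bernstein's inequality on a net gives, with probability at least $1-e^{-L^3}$, simultaneously for all $f$ in a small class,
$$
|\mathbb G_nf|\le L^2\|f\|_2+L^4(\|f\|_\infty+1)/\sqrt n. \tag{7}
$$
For $f\ge0$, this places $\mathbb P_nf$ between $P_0f/2$ and $2P_0f$, up to $O(L^4(\|f\|_\infty+1)/n)$. We apply (7) to finitely many small classes.

Write $\theta=\theta_0+h/\sqrt n$ and $\beta'=\beta_0+h'/\sqrt n$. Let $\mathcal N$ be the set of $\eta$ with $|h|,|h'|\le L^2$ and $d_H(p_\eta,p_0)\le\varepsilon_n$. By (4), it contains $(\theta,G^n)$ whenever $|h|\le L^2$.

**Lemma 5.** *(i) With probability $1-O(n^{-2})$, $|\hat h|\le L^2$ and*
$$
\Lambda_n(\eta)\le CL^3-n\,d_H^2(p_\eta,p_0)\quad\text{for all }\eta.
$$

*(ii) For some $B_1$, whp, $\Lambda_n(\theta,G^n)\ge-L^5$ and $\min_ip_{\theta,G^n}(Z_i)\ge n^{1-B_1}$ for all $|h|\le L^2$.*

*(iii) On $\mathcal N$, the fine measures have mass $O(\varepsilon_n)$. The differences $f_{G_k^c}-f_{G_{0k}}$, $p^c-p_0$ and $\partial_\theta p^c-\partial_\theta p_0$ are uniformly $O(e_n)$.*

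*Proof.* (i) Take an $n^{-A}$-net $(p_j)$ of the densities, with $A$ large. The product
$$
\prod_i\{(p_j+n^{-A})/p_0\}^{1/2}(Z_i)\,1\{|Y_i|\le n^{B_0}\}
$$
has mean $O(e^{-nd_H^2(p_j,p_0)/2})$. Replacing a density by its net point changes $d_H^2(\cdot,p_0)$ by $O(1/n)$. Markov's inequality and a union bound give the likelihood bound.

The total variation bound gives $\Lambda_n(\theta_0,G^n)\ge-1$ with probability $1-O(n^{-2})$. Lemma 3(ii) then gives $|\hat h|\lesssim L^{3/2}$.

(ii) We may assume that the data come from $p=p_{\theta_0,G^n}$, and (4) holds for $G^n$ uniformly in $n$. Whp, $\min_ip(Z_i)\ge n^{-2/c_0}$. By (4), $p_{\theta,G^n}^{c_0/8}$ is Lipschitz in $\theta$, so $p_{\theta,G^n}\asymp p$ at all observations. The Hessian of the log-density there is $O(p^{-c_0/4})$, and this bound has bounded variance. The score is centred and has bounded moments of every order. Taylor's formula gives $\Lambda_n(\theta,G^n)\ge-CL^4$ whp.

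(iii) Let $m$ be the total fine mass. For $|t|\le L/b$, replacing $\beta'$ by $\beta$ changes the conditional characteristic function by $o(m)$. The $L^1(P_X)$ and $L^2(P_X)$ norms are uniformly equivalent on the span of the bounded functions $\xi_k$, by Lemma 3(i). Comparison with $p_{\theta,G_0}$ therefore gives
$$
|\Psi_{G_k^c}(t)+\Psi_{G_k^f}(t)-\Psi_{G_{0k}}(t)|\le C\varepsilon_n+o(m).
$$
By (A3), $\Psi_{G_{0k}}$ decays faster than any power. Taking $t=1/b$ gives $m\lesssim\varepsilon_n$. Since $\Psi_{G_k^c}(t)\le e^{-b^2t^2/2}$, Fourier inversion bounds $f_{G_k^c}-f_{G_{0k}}$ and its derivative by $C\varepsilon_n(L/b)^2\lesssim e_n$. ∎

## Appendix C: Decomposition of the profile likelihood

### C.1 Stability of the quadratic problem

A maximizer in (1) satisfies
$$
R*\mu\ge w\ \text{ on }J,\qquad R*\mu=w\quad\mu\text{-a.e.} \tag{8}
$$
Since $R>0$, any solution of (8) obeys
$$
\mu([u,u+1])\le C\sup_{[u,u+1]\cap J}w_+ . \tag{9}
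$$
The next lemma shows that distant large scales have little influence on small ones. For $0\le\tau<1/2$, put $R_\tau(u)=R(u)\cosh(\tau u)$.

**Lemma 6.** *The kernel $R_\tau$ has a strictly positive Fourier transform, so it defines a Hilbert norm $\|\cdot\|_\tau$ on finite signed measures. If $\mu$ and $\mu'$ solve (8) for $w$ and $w'$, then*
$$
\|e^{-\tau u}(\mu-\mu')\|_\tau^2\le\int e^{-2\tau u}|w-w'|\,d(\mu+\mu').
$$
*For $\tau>0$ this also holds on a half-line $[u_0,\infty)$, for measures of polynomial growth.*

*Proof.* The beta integral gives
$$
\int e^{(\tau+2iy)u}R(u)\,du=(2\pi)^{-1/2}\,\Gamma(x_++iy)\,\Gamma(x_--iy),\qquad x_\pm=\tfrac14\pm\tfrac\tau2 .
$$
For $y\ge0$, the argument of the right side is
$$
\sum_{j\ge0}\Big\{\arctan\frac y{x_-+j}-\arctan\frac y{x_++j}\Big\}.
$$
This is an alternating series with nonincreasing terms, so its value lies in $[0,\pi/2)$. The real part of the integral, which is the Fourier transform of $R_\tau$, is therefore positive.

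By (8), the measure $\{R*(\mu-\mu')-(w-w')\}\,d(\mu-\mu')$ is nonpositive. Integrate $e^{-2\tau u}$ against it and symmetrize the double integral. ∎

### C.2 The decomposition

Put $c_n=\sqrt n\,\ell_n$. Let $S=S_n$ be any sequence with $S\asymp e^{\sqrt L}$, and let $J=[\log c_n,\log S]$. Thus $S=n^{o(1)}$, and every negative power of $S$ is $o_*(1)$.

Let $\mathcal Y=\{|y|\le1+\sup_{x,\Theta,k}|x^\top\beta_k|\}$, on which $p_0\asymp1$. For $h\in\mathbb R^q$ and $\sigma=e^u/\sqrt n$, define the standardized score of a spike by
$$
\chi_{k,h,u}=C_k\sigma^{1/2}\,\frac{\pi_k\,\phi_\sigma(y-m_k-x^\top h/\sqrt n)}{p_0}\,1_{\mathcal Y},\qquad C_k^{-2}=\frac1{2\sqrt\pi}\,E\frac{\pi_k^2}{p_0(m_k\mid X)}.
$$
Then $\|\chi\|_2\lesssim1$, $\|\chi\|_\infty\lesssim\sigma^{-1/2}$ and $P_0\chi\lesssim\sigma^{1/2}$. Uniformly for $|h|,|h'|\le L^2$ and $u,u'\in J$,
$$
P_0\,\chi_{k,h,u}\chi_{j,h',u'}=EW_k(h,u)W_j(h',u')+O(n^{-1/3}). \tag{10}
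$$
For $j=k$, this follows by convolving two normal densities, since $p_0$ is Lipschitz. For $j\ne k$, it holds because $X^\top(\beta_j-\beta_k)$ has a uniformly bounded density for $\beta$ near $\beta_0$.

Put $W_{nk}(h,u)=\mathbb G_n\chi_{k,h,u}$ and
$$
M_n(h)=\sum_k\mathcal M_J\big(W_{nk}(h_k,\cdot)\big),
$$
where the measures in (1) are restricted to have mass at most $L^4$. On the event (7) we have $|W_{nk}|\lesssim L^2$, so by (9) this restriction is inactive.

**Proposition 1.** *Under (A1)–(A5), whp and uniformly for $|h|\le L^2$,*
$$
\mathrm{pl}_n(\theta_0+h/\sqrt n)-\mathrm{pl}_n(\theta_0)=h^\top\Delta_n-\tfrac12\|h\|_I^2+M_n(h)-M_n(0)+o_*(1).
$$

*Proof.* Let $\mathrm{pl}(\theta,\beta')$ be the maximum of $\Lambda_n$ over $(G^c,G^f)$. We first vary $\theta$ with $\beta'$ fixed, and then vary $\beta'$. In the second part we also subtract a nonnegative penalty that is linear in $G^f$.

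With or without the penalty, a maximizer $\eta$ exists by vague compactness, since mass lost at infinity can be restored at a finite coarse scale with a gain. Comparison with $G^n$ and Lemma 5 show that $\eta\in\mathcal N$.

Write $p=p_\eta$, $p_*=p_{\theta,G^n}$ and $\rho=p_*/p$. The optimality conditions provide multipliers $\lambda_k$ such that
$$
D_k^c(\sigma):=\mathbb P_n\frac{\pi_k(x;\alpha)\phi_\sigma(y-x^\top\beta_k)}p-\lambda_k\le0\qquad(\sigma\ge b\vee\ell_n). \tag{11}
$$
They satisfy $\sum_k\lambda_k\le1$, with equality when there is no penalty. Integrating (11) against $G_k^n$ gives $\mathbb P_n\rho\le1$. Hence $p(Z_i)\ge n^{-B_1}$ for all $i$.

*Step 1: the nuisance score equation.* Take no penalty. By Lemma 5,
$$
(1-\mathbb P_n\rho)+\mathbb P_n(\rho-1-\log\rho)=-\mathbb P_n\log\rho\le2L^5/n. \tag{12}
$$
Both terms on the left are nonnegative. Since $D_k^c$ has constant sign and $\gamma_{nk}$ is centred,
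$$
|\mathbb P_n(w_\theta/p)|=\Big|\sum_k\int D_k^c\gamma_{nk}\,dG_{0k}\Big|\le-n^{o(1)}\sum_k\int D_k^c\,dG_k^n=n^{o(1)}(1-\mathbb P_n\rho)\le n^{-1+o(1)}. \tag{13}
$$

*Step 2: varying $\theta$.* Let
$$
N=\partial_\theta p-w_\theta,\qquad \psi=N/\max(p,\,p_*/4,\,n^{-B_1}),
$$
where $\beta'$ is held fixed in the derivative. Then $\int N=0$. Splitting the scale integral at $|y-x^\top\beta_k|/\sigma=L$ gives
$$
|N|\le n^{2\delta}(p+p_*),
$$
up to a term whose supremum and integral are smaller than every power of $1/n$. So the functions $\psi$ form a small class with $|\psi|\lesssim n^{2\delta}$.

By (12), $\mathbb P_n(1+\rho)1\{\rho>4\}\lesssim L^5/n$. We also have
$$
\int_{\rho>4}(p+p_*)\le5d_H^2(p,p_*)\lesssim\varepsilon_n^2,\qquad P_\eta(|Y|>n^{B_0})\lesssim\varepsilon_n^2.
$$
Taking $B_1>B_0+1$, the second bound gives $P_\eta(p<n^{-B_1})\lesssim\varepsilon_n^2$. The truncation in $\psi$ is therefore harmless under both $\mathbb P_n$ and $P_\eta$. With (13), we obtain
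$$
\sqrt n\,\mathbb P_n(\partial_\theta p/p)=\sqrt n(\mathbb P_n-P_\eta)\psi+o_*(1). \tag{14}
$$

On the set $\{p_0\ge n^{-1/8},\ v\le n^{-1/4}\}$, Lemma 5(iii) gives
$$
|\psi-(s_0-w_{\theta_0}/p_0)|\lesssim n^{2\delta-1/8}.
$$
The complement has probability $O(n^{-c_0/8})$. Since $\delta=c_0/100$ and $s_0$ has all moments, Lemma 4 yields $\|\psi-g_n\|_2=o_*(1)$. By (7) and the elementary inequality
$$
|(P_\eta-P_0)f|\le2\varepsilon_n\|f\|_2+\varepsilon_n^2\|f\|_\infty,
$$
we may replace $\psi$ by $g_n$ in (14). Chebyshev's inequality gives $\mathbb G_ng_n=\Delta_n+o_*(1)$ whp.

It remains to evaluate $(P_\eta-P_0)g_n$. Put $G=G^c+G^f$. The fine mass is $O(\varepsilon_n)$, so $P_\eta g_n=P_{\theta,G}\,g_n+O(n^{-1+o(1)})$. By Lemma 4(b), both $P_{\theta_0,G}\,g_n$ and $P_0g_n$ are $O(n^{-1+o(1)})$. Moreover,
$$
\int|f_{G_k}-f_{G_{0k}}|\le2\int\min(f_{G_{0k}},Ce_n)\lesssim e_n^{c_0}.
$$
Expand
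$$
P_{\theta,G}\,g_n=\sum_kE\int\pi_k(X;\alpha)\,g_n(X,r+X^\top\beta_k)f_{G_k}(r)\,dr
$$
in $\theta$. Its derivative at $\theta_0$ is $P_0g_ns_0^\top+O(n^{-c})=I+O(n^{-c})$ for some $c>0$, and its second derivative is $O(n^{o(1)})$. Thus (14) equals $\Delta_n-Ih+o_*(1)$.

For fixed $n$, $\mathrm{pl}(\cdot,\beta')$ is locally Lipschitz. Along a segment, its derivative agrees almost everywhere with that of the log-likelihood at a maximizer. Integration gives
$$
\mathrm{pl}(\theta,\beta')-\mathrm{pl}(\theta_0,\beta')=h^\top\Delta_n-\tfrac12\|h\|_I^2+o_*(1). \tag{15}
$$

*Step 3: optimality conditions for the spikes.* If $\ell_n>b$, there is no fine part and the proof is complete. Otherwise fix $\theta=\theta_0$ and $\beta'_k=\beta_{0k}+h_k/\sqrt n$. Define $\mu_k$ on the $u$-axis by $dG_k^f=C_k(\sigma/n)^{1/2}d\mu_k$, so that
$$
\sqrt n\,v/p_0=\sum_k\int\chi_{k,h_k,u}\,d\mu_k(u)\quad\text{on }\mathcal Y.
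$$
Outside $\mathcal Y$, the fine kernels and their integrals are smaller than every power of $1/n$. Since $p(Z_i)\ge n^{-B_1}$, these contributions can be ignored.

Put $\tau=\epsilon/8$, and for $t\ge0$ subtract from $\Lambda_n$ the penalty $t\sum_k\int H\,d\mu_k$, where
$$
H(u)=e^{-\tau u}\sum_{j\in\mathbb Z\cap[-L,\log S]}R_\tau(u-j).
$$
Note that $H\gtrsim e^{-\tau u}$ on $J$, and that $H\lesssim S^{-\tau}(S/e^u)^{1/2}$ for $u>\log S$.

On $\mathcal Y$ we have $1/p=1/p_0-v/(p^cp)+O(e_n)$. By (7), $\mathbb P_n(v\wedge1)\lesssim\varepsilon_n$. Thus (11) at $\sigma=b$ gives $\lambda_k\ge E\pi_k-Ce_n$. Since $\sum_k\lambda_k\le1$, we get $\lambda_k=E\pi_k+O(e_n)$. The optimality conditions for $\mu_k$ now read
$$
W_{nk}(h_k,u)-tH(u)-\sqrt n\,\mathbb P_n\Big[\chi_{k,h_k,u}\frac{p_0v}{p^cp}\Big]+O(\sqrt{n\sigma}\,e_n)\le0 \tag{16}
$$
for $\sigma\in[\ell_n,b]$, with equality $\mu_k$-a.e.

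Suppose that equality holds at $\sigma$, and let $m=G_k^f([\sigma/e,e\sigma])$. By (7) applied to a tent function, the set $|y-x^\top\beta_k'|\le\sigma$ has empirical measure at least $c\sigma$. On that set, $v\gtrsim m/\sigma$. So (16) gives
$$
\min(1,m/\sigma)\lesssim L^2(n\sigma)^{-1/2}+e_n=o(1).
$$
Consequently,
$$
\mu_k([u,u+1])\lesssim L^2+\sqrt{n\sigma}\,e_n,\qquad \|v\|_\infty\lesssim L^2n^{-\epsilon/2}. \tag{17}
$$

The term in (16) that contains $v$ therefore equals
$$
\{1+O(L^2n^{-\epsilon/2})\}\sum_j\int\mathbb P_n[\chi_{k,h_k,u}\chi_{j,h_j,u'}]\,d\mu_j(u').
$$
Let $u\in J$. For $u'\in J$, (7) and (10) show that the integrand is $1\{j=k\}R(u-u')+O(n^{-\epsilon/3})$. For $u'>\log S$ it is $O(e^{(u-u')/2})$. Hence the restriction $\mu_k|_J$ solves (8) for the function $W_{nk}(h_k,\cdot)-tH+r$, where
$$
|r(u)|\lesssim L^2(e^u/S)^{1/2}+n^{-\epsilon/4}.
$$

Let $\mu'_k$ solve (8) for $W_{nk}(h_k,\cdot)-tH$. Lemma 6, (9) and (17) give
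$$
\|e^{-\tau u}(\mu_k|_J-\mu_k')\|_\tau^2\lesssim L^4S^{-2\tau}+L^2n^{-\epsilon/8}.
$$
Apply the Cauchy–Schwarz inequality to each term of $H$, and use (17) above $\log S$. This yields, uniformly in $t\ge0$,
$$
\Big|\int H\,d\mu_k-\int H\,d\mu_k'\Big|\lesssim L^3S^{-\tau}. \tag{18}
$$

*Step 4: removing the penalty.* Let $F(t,h)$ be the maximal penalized log-likelihood, and let
$$
\tilde F(t,h)=\sum_k\mathcal M_J\big(W_{nk}(h_k,\cdot)-tH\big).
$$
Both are convex in $t$, with subgradients $-\sum_k\int H\,d\mu_k$ and $-\sum_k\int H\,d\mu'_k$. Put $t_*=L^3S^{\tau/2}$. Integrating (18) gives
$$
F(0,h)-F(t_*,h)=\tilde F(0,h)-\tilde F(t_*,h)+o_*(1). \tag{19}
$$

We show that $F(t_*,h)$ and $\tilde F(t_*,h)$ are constant in $h$ up to $o_*(1)$. For $u\in J$ with $u\le\frac12\log S$, we have $t_*H(u)\gtrsim L^3$. By (16) and (8), neither maximizer charges such $u$. Keep the measures fixed, replace $h$ by another $h'$ with $|h'|\le L^2$, and let
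$$
\zeta=\sum_k\int(\chi_{k,h'_k,u}-\chi_{k,h_k,u})\,d\mu_k(u).
$$
Each difference has $L^2(P_0)$ norm $O(L^2e^{-u})$. By (17), $\|\zeta\|_2=o_*(1)$ and $\|\zeta\|_\infty\lesssim L^2n^{1/4}$. Translation preserves integrals, so $P_0\zeta$ is smaller than every power of $1/n$. By (7), both $\sqrt n\,\mathbb P_n\zeta$ and $\mathbb P_n\zeta^2$ are $o_*(1)$.

Also by (7), $n\mathbb P_n(p-p_0)^21_{\mathcal Y}\lesssim L^6$. The log-likelihood therefore changes by
$$
n\mathbb P_n\log\Big(1+\frac{\zeta p_0}{\sqrt n\,p}\Big)=\sqrt n\,\mathbb P_n\zeta+O\big(L^3(\mathbb P_n\zeta^2)^{1/2}+\mathbb P_n\zeta^2\big)=o_*(1).
$$
The quadratic objective changes by $\mathbb G_n\zeta$, with $\mu'_k$ in place of $\mu_k$, which is also $o_*(1)$. Exchanging $h$ and $h'$ proves the claim.

Now (19) gives $\mathrm{pl}(\theta_0,\beta')-\mathrm{pl}(\theta_0,\beta_0)=M_n(h)-M_n(0)+o_*(1)$. Add (15) with $\beta'=\beta$. ∎

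## Appendix D: Proof of Lemma 2

By (2), the fields are stationary in $h$, and for $t>0$,
$$
M^{c,S}(\cdot/t)\overset d=M^{tc,tS}(\cdot). \tag{20}
$$

**Part (i).** The maximizer in (1) is unique by Lemma 6. Hence $\nabla_{h_k}M^{c,S}=\int\nabla_hW_k\,d\mu_k$. For $u$ bounded below, the suprema of $|W_k|$ and $e^u|\nabla_hW_k|$ over unit cubes in $(h,u)$ have bounded moments of every order. Use (9), sum over scales, and take a union bound over cubes in $h$. This gives
$$
\sup_S|\nabla M^{c,S}(h)|\le\Xi_c\langle h\rangle^{1/2}/c, \tag{21}
$$
where each moment of $\Xi_c$ is bounded uniformly for $c$ bounded away from zero.

Almost surely, $W_k$ grows at most polynomially in $u$, locally uniformly in $h$. By (9), the maximizing measures have vague limit points as $S\to\infty$. Each has polynomial growth and solves (8) on $[\log c,\infty)$. By Lemma 6 this solution is unique, and so it is also vaguely continuous in $h$.

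Dominated convergence now gives the limit $\Gamma_c$. It is continuously differentiable, has stationary increments and satisfies the bound (21). Maximizers of $\Gamma_c(h)-\frac12\|h\|_I^2$ therefore exist and have all moments.

The convex function $z\mapsto\max_h\{\Gamma_c(h)+h^\top z-\frac12\|h\|_I^2\}$ is differentiable almost everywhere, and the maximizer is unique at each point of differentiability. By stationarity, the probability of uniqueness does not depend on $z$. It therefore equals one.

Finally, $\nabla_hW_1(0,\cdot)$ is independent of $W_1(0,\cdot)$, by (2). If $W_1(0,\log c)>0$, then $\mu_1\ne0$. In that case, given $W_1(0,\cdot)$, the derivative of $\Gamma_c$ at zero in the first expert's intercept is a nondegenerate normal variable. Hence $P(V_c\ne0)\ge1/2$.

**Part (ii).** By homogeneity in (1),
$$
\sqrt{2\mathcal M_J(w)}=\sup_{\|\mu\|\le1}\int w\,d\mu .
$$
Let $Y_T$ be the supremum of $\int W_k(h,u)\,d\mu(u)$ over $|h|\le1$ and over $\mu\ge0$ on $[-T,0]$ with $\|\mu\|\le1$. Its variance is at most one, so the expectation in (3) is $\frac12(EY_T)^2+O(1)$. The same observation applies to the other maxima below.

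*Discretization.* The variable $W_k(h,u)$ is white noise evaluated at the unit vector
$$
(2\sqrt\pi\,e^u)^{1/2}\phi_{e^u}(z-x^\top h)\in L^2(Q_k\otimes dz).
$$
Moving $u$ by at most a small $\varrho$, and $h$ by at most $\varrho e^{-T}$, changes this function by at most $C\varrho e^{u/2}\phi_{2e^u}(z-x^\top h)$. Since $\mu\ge0$, the mixture changes by at most $C\varrho\|\mu\|$ in norm.

For each grid point $h$, the discretized mixtures lie in a space of dimension $O(T/\varrho)$. The index set thus has a $\varrho$-net of log-cardinality $O(T\varrho^{-3/2})$. By Dudley's inequality, $EY_T\lesssim\sqrt T$, and restriction to such a net costs $O(\varrho^{1/4}\sqrt T)$.

*Upper bound.* Restrict $h$ to a grid of mesh $e^{-T}/T$. All covariances in (2) are nonnegative. By the Sudakov–Fernique inequality, making the fields at distinct grid points independent increases the expected supremum. Hence
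$$
\tfrac12(EY_T)^2\le A_q(T+C\log T)+o(T). \tag{22}
$$
Gaussian concentration also gives
$$
\sqrt{A_q(T)}\le\sqrt{A_0(T)}+\sqrt{qT}+O(1). \tag{23}
$$

*Lower bound.* Fix a large $T_0$, and put $g=\sqrt{T_0}$, $D=T_0+g$, $N=\lceil e^{qT_0}\rceil$ and $m=\lfloor T/D\rfloor-1$. Consider the blocks
$$
J_i=[-(i+1)D,\,-iD-g],\qquad 1\le i\le m.
$$
Choose $z_1,\dots,z_N$ in the ball of radius $1/2$ with mutual distances at least $3e^{-D}$. For a word $w\in\{1,\dots,N\}^m$, put $h_w=\sum_ie^{-(i-1)D}z_{w_i}$. Words that first differ at position $i$ give points at distance at least $e^{-iD}$.

Index two Gaussian processes by a word $w$ and nonnegative measures $\mu_i$ on $J_i$ with $\sum_i\|\mu_i\|^2\le1$:
$$
\mathcal X=\sum_i\int W_k(h_w,u)\,d\mu_i(u),\qquad \mathcal X'=\sum_i\int W^{w_1\dots w_i}(u)\,d\mu_i(u).
$$
Here the $W^{w_1\dots w_i}$ are independent stationary Gaussian processes with covariance $R$. We have
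$$
\tfrac12(\sup\mathcal X')^2=\max_w\sum_i\mathcal M_{J_i}(W^{w_1\dots w_i}).
$$
Choosing the letters one at a time shows that its mean is at least $mA_q(T_0)$.

We compare covariances in three cases.

- Within block $i$, if the two words share their first $i$ letters, the integral in (2) is at most one.
- Within block $i$, if they do not, that integral is $O(e^{-g})$ by (A1).
- Between blocks $i\ne j$, the kernel is $O(e^{-g|i-j|/2})$, and $\mu_i(J_i)\lesssim\sqrt{T_0}\,\|\mu_i\|$.

Thus every covariance of $\mathcal X$ exceeds that of $\mathcal X'$ by at most $\iota=CT_0e^{-g/2}$. The variances of $\mathcal X$ are at least those of $\mathcal X'$.

The process $\mathcal X'$ satisfies the same entropy bound as above. On a $\varrho$-net for it, add independent $N(0,\iota)$ variables to $\mathcal X$ and apply the Sudakov–Fernique inequality:
$$
E\sup\mathcal X'\le\sqrt{1+\iota}\;EY_T+C\sqrt T\big(\varrho^{1/4}+\iota^{1/2}\varrho^{-3/4}\big).
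$$
Take $\varrho=1/T_0$, let $T\to\infty$, and then let $T_0\to\infty$. This gives
$$
\liminf_{T\to\infty}\frac{(EY_T)^2}{2T}\ge\limsup_{T_0\to\infty}\frac{A_q(T_0)}{T_0}.
$$
Together with (22)–(23), this proves (3) and the existence of a finite $A_q$. The same argument with $N=1$ and $h=0$ proves the existence of $A_0$.

The upper bound on $\kappa_q$ follows from (23). For the lower bound, choose among the $\lceil e^{qT}\rceil$ independent processes on $[0,T]$ the one with the largest value $W(T)$. Then $W(T)^2/2=(q+o_P(1))T$. The selection does not affect the law of the residual $W(u)-R(T-u)W(T)$.

On $[0,T-\sqrt T]$ we have $R(T-u)\lesssim e^{-\sqrt T/2}$. By (9) and concentration, the maximum (1) over this interval is still $(A_0+o_P(1))T$. Adding an atom of mass $W(T)$ at $T$ gains a further $(q+o_P(1))T$. Hence $A_q\ge A_0+q$. ∎

## Appendix E: Proofs of Theorems 1–3

Let $\Delta\sim N(0,I)$ be independent of the fields $W_k$.

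**Lemma 7.** *Fix $\vartheta\in\mathbb R$. Let $F_n=O(L^4)$ be a deterministic function on a nonempty subset of $\{|h|\le L^2\}$. With suprema over that subset,*
$$
E\sup\{M_n+\vartheta h^\top\Delta_n+F_n\}=E\sup\{M^{c_n,S}+\vartheta h^\top\Delta+F_n\}+o(1).
$$

*Proof.* By Lemma 4(b) we may replace $\Delta_n$ by $\mathbb G_ng_n$. The left supremum then has the form $\sup_j(\mathbb G_nf_j+a_j)$. Here $j=(h,\mu_1,\dots,\mu_K)$, the $a_j$ are deterministic, and
$$
f_j=\vartheta h^\top g_n+\sum_k\int\chi_{k,h_k,u}\,d\mu_k(u).
$$
The $f_j$ form a small class with $\|f_j\|_2\lesssim L^4$ and $\|f_j\|_\infty\lesssim n^{1/2-\epsilon/3}$. By (10) and $P_0\chi\lesssim\sigma^{1/2}$, their covariances differ from those of the corresponding Gaussian process by $O(n^{-1/5})$.

Partition the class into $e^{O(L^3)}$ cells of uniform diameter at most $n^{-2}$. In each cell keep one index with nearly maximal $a_j$. This changes both expectations by $o(1)$; on the Gaussian side, use the entropy bound of Appendix D.

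Replace the maximum by $\varphi(z)=S^{-1}\log\sum_je^{S(z_j+a_j)}$, at a cost of $O(L^3/S)$. Exchange the $n$ centred summands for Gaussian ones, one at a time. The third derivative of $\varphi$ in a direction $x$ is at most $8S^2$ times the softmax average of $|x_j|^3$. Adding $tx$, $0\le t\le1$, multiplies each softmax weight by at most $e^{2S\|x\|_\infty}$. The weights before this addition are independent of the summand $x$. Each Taylor remainder thus has mean at most
$$
CS^2\max_jE\big[|x_j|^3e^{2S\|x\|_\infty}\big].
$$
These remainders sum to $O(n^{-\epsilon/3+o(1)})$. The first-order terms vanish, and the covariance mismatch contributes $O(Sn^{-1/5})$.

Over any unit ball in $h$ and over $u\in J$, the suprema of $|W_k|$ and $(M^{c_n,S})^{1/2}$ have mean $O(\sqrt L)$ and Gaussian tails. By (9), the mass restriction can therefore be dropped on the Gaussian side at a cost of $o(1)$. ∎

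Define
$$
\mathcal E(c,S,\lambda)=E\sup_{h\in\mathbb R^d}\Big\{M^{c,S}(h)-M^{c,S}(0)-\frac\lambda2\|h\|_I^2\Big\}.
$$
For fixed $\lambda>0$, the same Gaussian tail bounds show that the region $|h|>L^2$ contributes $o(1)$. Completing the square, and using stationarity and Lemma 7, gives
$$
E\sup_{|h|\le L^2}\Big\{M_n(h)-M_n(0)+\vartheta h^\top\Delta_n-\frac\lambda2\|h\|_I^2\Big\}=\frac{\vartheta^2d}{2\lambda}+\mathcal E(c_n,S,\lambda)+o(1). \tag{24}
$$

By Proposition 1, whp $\hat h$ attains the supremum in (24) for $\vartheta=\lambda=1$, up to $o_*(1)$. This also holds in mean, up to $o(1)$, because by (7) the supremum norm of the objective has polylogarithmic second moment. The event $|\hat h|>L^2$ can be discarded, since it has probability $O(n^{-2})$ and $|\hat h|^2\lesssim n$. Evaluating the objective for other $(\vartheta,\lambda)$ at $\hat h$ therefore gives
$$
(\vartheta-1)E\hat h^\top\Delta_n+\frac{1-\lambda}2\,\mathrm{Risk}_n(\ell_n)\le\frac d2\Big(\frac{\vartheta^2}\lambda-1\Big)+\mathcal E(c_n,S,\lambda)-\mathcal E(c_n,S,1)+o(1). \tag{25}
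$$

**Proof of Theorem 1.** If $c_n\to\infty$, then (21) gives $\mathcal E(c_n,S,\lambda)\to0$ for each $\lambda>0$. Take $\vartheta=\lambda=1/2$ in (25). Since $E\Delta_n^\top I^{-1}\Delta_n=d$, we obtain
$$
\tfrac14E\|\hat h-I^{-1}\Delta_n\|_I^2\le o(1).
$$

By Proposition 1, the likelihood ratio statistic equals $\Delta_n^\top I^{-1}\Delta_n+2D_n+o_P(1)$, where
$$
D_n=\sup_{|h|\le L^2}\big\{M_n(h)-M_n(0)-\tfrac12\|h-I^{-1}\Delta_n\|_I^2\big\}.
$$
By (24), $ED_n\to0$. Apply Lemma 7 to the sets $\{0\}$, $\{h\}$ and $\{0,h\}$. With (21), this gives $E|M_n(h)-M_n(0)|\to0$ for each fixed $h$.

Restricting the supremum to a large, fine, finite grid shows that the negative part of $D_n$ tends to zero in probability. It is bounded by the uniformly integrable variable $\frac12\Delta_n^\top I^{-1}\Delta_n$. Hence $E|D_n|\to0$, and the central limit theorem completes the proof. ∎

**Proof of Theorem 2.** Let $f$ be bounded and continuous, or let $f(h)=\|h\|_I^2$. For $|t|<1/4$, put
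$$
\Phi_f(t)=E\sup_h\big\{\Gamma_c(h)+h^\top\Delta-\tfrac12\|h\|_I^2+tf(h)\big\}.
$$
The argument for (25), together with (20), (21) and Lemma 2(i), gives
$$
t\,Ef(\hat h)\le\Phi_f(t)-\Phi_f(0)+o(1).
$$

Let $Z=I^{-1}\Delta$. The field $\Gamma_c(Z+\cdot)-\Gamma_c(Z)$ is independent of $Z$ and is distributed as $\Gamma_c$. So the maximizer at $t=0$ is unique and has the law of $Z+V_c$, with independent terms. By dominated convergence, $\Phi_f'(0)=Ef(Z+V_c)$. Letting $t\to0$ from both sides proves $Ef(\hat h)\to Ef(Z+V_c)$. ∎

**Proof of Theorem 3.** The preceding estimates hold for every sequence of floors satisfying (A5). They are therefore uniform over $\ell_n=n^{-a}$, $a\in[a_1,a_2]$. Fix $\lambda\in[1/2,2]$ and put
$$
T=(a-\tfrac12)L,\qquad \mathcal E_n(T)=\mathcal E(e^{-T},S,1),
$$
so that $c_n=e^{-T}$.

Proposition 1 holds with either $S$ or $S/\sqrt\lambda$ as the cutoff, and its left side does not involve the cutoff. Hence the left side of (24) changes by $o(1)$ when one cutoff replaces the other. By (20),
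$$
\mathcal E(c_n,S,\lambda)=\mathcal E(c_n,S/\sqrt\lambda,\lambda)+o(1)=\mathcal E_n(T-\tfrac12\log\lambda)+o(1). \tag{26}
$$
Thus changing the curvature of the parabola has the same effect as moving the floor.

Next, uniformly for $-1\le T\le L$,
$$
\mathcal E_n(T)=K\kappa_qT+o(L). \tag{27}
$$
Indeed, $\log S=o(L)$, so $EM^{e^{-T},S}(0)=KA_0T+o(L)$. For the upper bound, restrict to $|h_k|\le S$ at a cost of $o(1)$, drop the parabola, and apply (20) and (3). For the lower bound, keep only the scales $u\le0$, take $|h_k|\le1$ with zero gating coordinates, and apply (3) again. For bounded $T$, the lower bound follows from $\mathcal E_n\ge0$.

Insert (26) in (25) with $\vartheta=1$:
$$
(1-\lambda)\,\mathrm{Risk}_n(n^{-a})\le\frac{1-\lambda}\lambda\,d+2\big\{\mathcal E_n(T-\tfrac12\log\lambda)-\mathcal E_n(T)\big\}+o(1).
$$
Let $T_i=(a_i-\frac12)L$ and $s=-\frac12\log\lambda$. By (27),
$$
\int_{T_1}^{T_2}\{\mathcal E_n(T+s)-\mathcal E_n(T)\}\,dT=\int_0^s\{\mathcal E_n(T_2+r)-\mathcal E_n(T_1+r)\}\,dr=sK\kappa_q(T_2-T_1)+o(L).
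$$
The averaged risk $\overline{\mathrm{Risk}}_n$ therefore satisfies
$$
(1-\lambda)\,\overline{\mathrm{Risk}}_n\le\frac{1-\lambda}\lambda\,d-K\kappa_q\log\lambda+o(1).
$$
Letting $n\to\infty$ and then $\lambda\uparrow1$ gives $\limsup_n\overline{\mathrm{Risk}}_n\le d+K\kappa_q$. Letting $\lambda\downarrow1$ instead gives $\liminf_n\overline{\mathrm{Risk}}_n\ge d+K\kappa_q$. ∎
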